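\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exact run lengths of GLR procedures]{Exact run lengths of one-parameter GLR procedures in change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact run length distribution of the generalized likelihood ratio (GLR) procedure for a change in a one-parameter exponential family. The threshold is constant, every past time is a candidate change point, and the pre-change parameter may be known or unknown. The observations may be i.i.d.\ with an arbitrary law, or modulated by a finite hidden Markov chain. The distribution is given by a quadratic recursion for kernels on the real line. With a known pre-change parameter, $n$ steps take $O(n^2)$ convolutions. If in addition the alternatives are one-sided and include a smallest change, and an alarm is possible from every hidden state, then the problem reduces to Page's integral equation for a single CUSUM chart with a signed step distribution. For phase-type observations and negative tilting we solve this equation by a finite series that extends the scale matrix formula of Ivanovs and Yamazaki. In that case the average run length, average detection delay and false alarm probability are obtained in closed form.

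\noindent\textbf{AMS 2020 Subject Classifications:} 62L10, 60G50, 60G40, 62M05.

\noindent\textbf{Keywords:} generalized likelihood ratio, CUSUM, run length, Markov additive processes, scale matrices, phase-type distributions, scan statistics.
\end{abstract}

\maketitle

\section{Introduction}

A sequential change-point detector watches a stream of data and should raise an alarm soon after their distribution has changed, but rarely before. When the distributions before and after the change are both known, Page's cumulative sum (CUSUM) procedure \cite{Page} is minimax optimal \cite{Mou}. Its statistic is a reflected random walk, so its average run length solves an integral equation on an interval. Ivanovs and Yamazaki \cite{IY} obtained closed forms for phase-type (PH) observations when the change is an exponential tilting with a known parameter. They used the scale matrix \cite{IP} of a Markov additive process (MAP), which had been brought into sequential testing in \cite{AAI}, and expanded it in transition probabilities evaluated at negative times.

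In practice the size of the change is seldom known. The standard remedy, due to Barnard \cite{Bar} and Lorden \cite{Lor}, is the \emph{generalized likelihood ratio (GLR) procedure}, which maximizes the likelihood over both the time and the size of the change. The one-dimensional Markov structure is then lost. A bank of $d$ CUSUM charts is a Markov chain in dimension $d$, and the GLR procedure is a continuum of such charts. Its run length has therefore been studied through bounds and asymptotics, notably by Lorden \cite{Lor} and by Siegmund and Venkatraman \cite{SV}; see \cite{KW} for limit laws of the related multiscale scan statistic. The statistic itself can now be updated very quickly \cite{REFR,WREF}, but its threshold is still commonly tuned by simulation, as in \cite{WREF}. Among exact methods, Worsley's recursion \cite{Wor} treats a maximum over one endpoint of the changed segment. The recursion of Kuriki, Takahashi and Hara \cite{KTH} allows both endpoints to vary, but the dimension of its state grows with the longest segment. We know of no exact method of bounded dimension for the GLR run length.

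This paper gives such a method, and carries the program of \cite{IY} over to an unknown size of change. The simplest case reads as follows. Let the observations be i.i.d.\ with any law $F$ and partial sums $\eta_n$. If the pre-change parameter is known, the GLR alarm time $\tau$ is the first $n$ for which $\eta_n-\eta_k\notin[\ell(n-k),u(n-k)]$ for some $k<n$, with $\ell$ convex and $u$ concave. Put $M_0=\delta_0$ and
\begin{equation}\label{eq:intro}
R_n=F*M_{n-1}-\sum_{k=1}^{n-1}C_k*M_{n-k},\qquad M_n=R_n|_{[\ell(n),u(n)]},\qquad C_n=R_n-M_n .
\end{equation}
Then $M_n(\D x)=\p(\tau>n,\eta_n\in\D x)$ for every $n$. Only measures on the real line appear, however many charts are involved.

We proceed in three steps.
\begin{enumerate}
\item We prove \eqref{eq:intro} in a general Markovian form (Theorem \ref{thm:main}). It covers one- and two-sided GLR procedures, multi-chart and mixture CUSUM procedures, and hidden Markov observations. It also covers the GLR procedure with a constant threshold in which \emph{both} the pre- and post-change parameters are unknown.
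\item Suppose that the pre-change parameter is known, the threshold is constant, and the alternatives are one-sided with a smallest element, as in \cite{Lor}. Provided an alarm is possible from every hidden state, we show that the procedure has the same run length as a \emph{single CUSUM chart with a signed step distribution} (Theorem \ref{thm:Page}). The step distribution is found from finitely many steps of \eqref{eq:intro}.
\item If, further, the observations are PH and the tilting parameters are negative, we solve the resulting equation by a finite series (Theorem \ref{thm:W}). Its terms are survival densities, continued analytically into the region where survival is impossible. For a single chart it is the series of \cite{IY}. It gives closed forms for the performance measures in their hidden Markov model with a PH change point (Corollary \ref{cor:perf}).
\end{enumerate}

Our starting point is the cluster method of Goulden and Jackson \cite{GJ}, an inclusion--exclusion over overlapping forbidden words. In general the cluster weights are as hard to find as the original probability. For GLR procedures, however, the span of a cluster itself triggers an alarm. The unknown survival measure and the unknown cluster measure thus have disjoint supports, and one identity determines both. For submodular bounds on interval sums, the corresponding deterministic argument is used by Li and Shao \cite[Sec.\ 3]{LS} to derive a recursion for lattice points of polypositroids. Our Proposition \ref{prop:cross}(1) and Lemma \ref{lem:path}(3) together amount to that argument. An unknown pre-change parameter requires a different one. The second step rests on a monotonicity property of clusters, and the third adapts the analytic continuation in \cite{IY}.

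We do not treat window-limited procedures or vector parameters. For two-sided alternatives, or an unknown pre-change parameter, we obtain each $\p(\tau>n)$ in finitely many steps, but $\e\tau$ only as an infinite series. For positive tilting of PH observations we obtain the integral equation of step (2), but no closed form.

Section \ref{sec:prelim} defines the procedures and isolates the property that they share. The three steps are taken in Sections \ref{sec:fact}, \ref{sec:Page} and \ref{sec:scale}. Section \ref{sec:change} adds a random change point, and Section \ref{sec:ex} works out two examples. The appendices contain an operation count and one deferred proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Change-point detection and GLR}
Let $\zeta_1,\zeta_2,\ldots$ be real observations, and let $\eta_0:=0$ and $\eta_n:=\zeta_1+\cdots+\zeta_n$. Fix a non-degenerate distribution $F_0$ with finite mean $\mu$, its cumulant $\kappa(\theta):=\log\int e^{\theta x}F_0(\D x)$, and a non-empty set $\Theta\subset\R$ on which $\kappa$ is finite. These objects serve only to define the procedures. The data need not follow $F_0$ or any of its tiltings.

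Given thresholds $A_\theta>0$, consider
\begin{equation}\label{eq:GLR}
\tau:=\inf\Big\{n\geq1:\max_{0\leq k<n}\sup_{\theta\in\Theta}\big[\theta(\eta_n-\eta_k)-(n-k)\kappa(\theta)-A_\theta\big]>0\Big\}.
\end{equation}
This is Page's procedure if $\Theta$ is a singleton, a multi-chart procedure \cite{Dra} if $\Theta$ is finite, and the GLR procedure if $A_\theta\equiv A$. For a probability measure $\pi$ on $\Theta$ and $A>0$, the mixture procedure (cf.\ \cite{Lai}) is
\begin{equation}\label{eq:mix}
\tau:=\inf\Big\{n\geq1:\max_{0\leq k<n}\int e^{\theta(\eta_n-\eta_k)-(n-k)\kappa(\theta)}\pi(\D\theta)>e^A\Big\}.
\end{equation}
When both parameters are unknown elements of $\Theta$, let $h(x):=\sup_{\theta\in\Theta}[\theta x-\kappa(\theta)]$. The GLR procedure is then
\begin{equation}\label{eq:full}
\tau:=\inf\Big\{n\geq2:\max_{0<k<n}L(k,n)>A\Big\},
\end{equation}
where
\[
L(k,n):=k\,h\Big(\frac{\eta_k}{k}\Big)+(n-k)\,h\Big(\frac{\eta_n-\eta_k}{n-k}\Big)-n\,h\Big(\frac{\eta_n}{n}\Big).
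\]
For this to be defined, the observations in \eqref{eq:full} are assumed to lie in an interval on which $h$ is finite.

\subsection{Our assumption}
Except in Theorem \ref{thm:main}, which is more general, we assume that $(\eta,J)$ is a discrete-time MAP with a finite phase space $E$. That is, given the past and $J_{n-1}=\xi$, the pair $(\zeta_n,J_n)$ falls in $\D x\times\{\xi'\}$ with probability $\bs F(\D x)_{\xi\xi'}$. The matrix of measures $\bs F$ is arbitrary, and $|E|=1$ is the i.i.d.\ case. We write $\p_\xi$ for the law given $J_0=\xi$. Following \cite{IY}, $\p[H,J_n]$ denotes the matrix with entries $\p_\xi(H,J_n=\xi')$. Convolutions of matrix measures use matrix multiplication.

\subsection{Windows and the crossing condition}
For integers $0\leq i<j$ we call $(i,j]:=\{i+1,\ldots,j\}$ a \emph{window}. Suppose that each window carries a sign $\sigma(i,j)\in\{-1,0,1\}$. A window with non-zero sign is \emph{alarming}, and $\tau$ is the smallest right endpoint of an alarming window.

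The signs satisfy the \emph{crossing condition} if, whenever $i<i'<j<j'$, the windows $(i,j]$ and $(i',j']$ are alarming and $(i',j]$ is not, the following hold.
\begin{itemize}
\item[(X1)] If $\sigma(i,j)=\sigma(i',j')$, then $\sigma(i,j')=\sigma(i,j)$.
\item[(X2)] If $\sigma(i,j)=-\sigma(i',j')$, then $(i,i']$ or $(j,j']$ is alarming.
\end{itemize}

A \emph{mask} is a pair of functions $\ell\leq u$ on $\{1,2,\ldots\}$. It gives $(i,j]$ the sign $1$ if $\eta_j-\eta_i>u(j-i)$, the sign $-1$ if $\eta_j-\eta_i<\ell(j-i)$, and the sign $0$ otherwise. We call the mask \emph{convex} if $u$ is concave or identically $+\infty$, $\ell$ is convex or identically $-\infty$, and, when both are finite,
\begin{equation}\label{eq:slopes}
u(p+q)-u(p)\geq\ell(q+r)-\ell(r),\qquad p,q,r\geq1 .
\end{equation}

\begin{proposition}\label{prop:cross}
The following hold for every sequence of observations.
\begin{enumerate}
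\item A convex mask satisfies the crossing condition.
\item The procedures \eqref{eq:GLR} and \eqref{eq:mix} are given by convex masks.
\item The procedure \eqref{eq:full} satisfies the crossing condition, if $\sigma(i,j)$ is the sign of $\frac{\eta_j-\eta_i}{j-i}-\frac{\eta_i}{i}$ when $i\geq1$ and $L(i,j)>A$, and is $0$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $p,q,r$ be the lengths of $(i,i']$, $(i',j]$, $(j,j']$, and let $x,y,z$ be the sums of the observations over them. If both signs in (X1) equal $1$, then concavity gives
\[
x+y+z=(x+y)+(y+z)-y>u(p+q)+u(q+r)-u(q)\geq u(p+q+r).
\]
The case of two negative signs is symmetric. If $\sigma(i,j)=1$, $\sigma(i',j')=-1$ and (X2) fails, then $x\leq u(p)$ and $z\geq\ell(r)$. Hence
\[
y>u(p+q)-u(p)\geq\ell(q+r)-\ell(r)>y,
\]
a contradiction. For the opposite signs exchange the roles of $(p,x)$ and $(r,z)$.

(2) Let $K$ be the set of $(t,s)\in(0,\infty)\times\R$ such that $\sup_\theta[\theta s-t\kappa(\theta)-A_\theta]\leq0$, respectively $\int e^{\theta s-t\kappa(\theta)}\pi(\D\theta)\leq e^A$. Both expressions are convex and lower semicontinuous, so $K$ is convex and its sections are closed intervals $[\ell(t),u(t)]$. Since $\theta\mu\leq\kappa(\theta)$, the set $K$ contains the ray $s=\mu t$. Thus $u(t)-\mu t$ and $\mu t-\ell(t)$ are non-negative and concave on $(0,\infty)$. Each is therefore either identically infinite, or finite and non-decreasing. When both are finite, $\mu q$ lies between the two sides of \eqref{eq:slopes}.

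(3) See Appendix \ref{app:full}.
\end{proof}

\section{First passage analysis under the crossing condition}\label{sec:fact}

\subsection{A pathwise identity}
Let $g_{ij}$ be $1$ if $(i,j]$ contains no alarming window and $0$ otherwise, with $g_{ii}:=1$. In particular $g_{0n}=1_{\{\tau>n\}}$. An alarming window is \emph{minimal} if it contains no other alarming window. Distinct minimal windows are not nested, so their left and right endpoints are strictly ordered in the same way. A \emph{cluster} is a family of $r\geq1$ minimal windows $(i_1,j_1],\ldots,(i_r,j_r]$ with
\[
i_s<i_{s+1}<j_s<j_{s+1},\qquad 1\leq s<r.
\]
Its \emph{span} is $(i_1,j_r]$. Let $\chi_{ij}$ be the sum of $(-1)^{r-1}$ over all clusters with span $(i,j]$. Both $g_{ij}$ and $\chi_{ij}$ depend only on the signs of windows contained in $(i,j]$.

We also consider restarts. Given $i$, put $t_0:=i$ and $t_{s+1}:=\inf\{n>t_s:g_{t_s,n}=0\}$. Let $\rho_{ij}$ be the indicator that $j\in\{t_1,t_2,\ldots\}$.

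\begin{lemma}\label{lem:path}
Let $i<j$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:path}
g_{ij}=g_{i+1,j}-\sum_{k=i+1}^{j}\chi_{ik}\,g_{kj}=g_{i,j-1}-\sum_{k=i}^{j-1}g_{ik}\,\chi_{kj}.
\end{equation}
\item We have $\chi_{ij}=\rho_{ij}-\rho_{i+1,j}$. In particular $|\chi_{ij}|\leq1$.
\item Under the crossing condition, $\chi_{ij}=0$ unless $(i,j]$ is alarming.
\end{enumerate}
\end{lemma}

Part (1) is the identity of \cite{GJ}. The bound in (2) is also known for words; see \cite{Ges} and the references there. We include the short proofs.

\begin{proof}
(1) The number $g_{ij}$ is the sum of $(-1)^{|\mathcal A|}$ over all families $\mathcal A$ of minimal windows contained in $(i,j]$. The families that do not cover $i+1$ contribute $g_{i+1,j}$. List any other family by left endpoints, and cut it at the first place where two successive windows are disjoint. This writes it uniquely as a cluster with span $(i,k]$ together with an arbitrary, possibly empty, family in $(k,j]$. The first identity follows, and the second is its mirror image.

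(2) Splitting according to the last $t_s\leq j$ gives $1=g_{ij}+\sum_{k=i+1}^j\rho_{ik}g_{kj}$. Subtract the same equation with $i+1$ in place of $i$. We obtain the first identity in \eqref{eq:path} with $\rho_{ik}-\rho_{i+1,k}$ in place of $\chi_{ik}$. Since $g_{jj}=1$, that identity determines $\chi_{ij}$ by induction on $j$.

(3) Take a cluster. The windows $(i_s,i_{s+1}]$, $(i_{s+1},j_s]$ and $(j_s,j_{s+1}]$ are properly contained in minimal windows, so they are not alarming. By (X2), all members of the cluster have the same sign. If $(i_1,j_s]$ has this sign, then so has $(i_1,j_{s+1}]$, by (X1) applied to $i_1<i_{s+1}<j_s<j_{s+1}$. Hence the span is alarming.
\end{proof}

\subsection{The run length distribution}
Let $Z=(Z_n)_{n\geq0}$ be a Markov chain whose state space and transitions may depend on time. Write $P_{ij}$ for its transition kernel from time $i$ to time $j$. Suppose that $\sigma(i,j)=\sigma_{ij}(Z_i,Z_j)$ for measurable functions $\sigma_{ij}$, and define the kernels
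\[
M_{ij}(z,\D z'):=\e(g_{ij};Z_j\in\D z'\mid Z_i=z),\qquad C_{ij}(z,\D z'):=\e(\chi_{ij};Z_j\in\D z'\mid Z_i=z).
\]
Thus $M_{ii}$ is the identity and $M_{0n}(z,\D z')=\p(\tau>n,Z_n\in\D z'\mid Z_0=z)$.

\begin{theorem}\label{thm:main}
Assume that the crossing condition holds for all paths of $Z$. For $i<j$ put
\begin{equation}\label{eq:R}
R_{ij}:=P_{i,i+1}M_{i+1,j}-\sum_{k=i+1}^{j-1}C_{ik}M_{kj}.
\end{equation}
Then
\[
M_{ij}(z,\D z')=1_{\{\sigma_{ij}(z,z')=0\}}R_{ij}(z,\D z'),\qquad C_{ij}(z,\D z')=1_{\{\sigma_{ij}(z,z')\neq0\}}R_{ij}(z,\D z').
\]
These equations determine all the kernels by induction on $j-i$, and $M_{0n}$ is obtained with $O(n^3)$ compositions. Moreover, $M_{ij}+|C_{ij}|\leq P_{ij}$.
\end{theorem}

\begin{proof}
The variable $\chi_{ik}$ is a bounded function of $(Z_i,\ldots,Z_k)$, and $g_{kj}$ is a function of $(Z_k,\ldots,Z_j)$. Take expectations in the first identity of \eqref{eq:path} and use the Markov property. This gives $M_{ij}+C_{ij}=R_{ij}$. If $\sigma(i,j)\neq0$ then $g_{ij}=0$ by definition. If $\sigma(i,j)=0$ then $\chi_{ij}=0$ by Lemma \ref{lem:path}(3). So $M_{ij}$ and $C_{ij}$ are the two stated restrictions of $R_{ij}$. The right side of \eqref{eq:R} involves only windows shorter than $(i,j]$. The last claim holds because $g_{ij}+|\chi_{ij}|\leq1$.
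\end{proof}

By Proposition \ref{prop:cross}, the theorem applies with $Z_n=(\eta_n,J_n)$ to each of \eqref{eq:GLR}, \eqref{eq:mix} and \eqref{eq:full}. It also applies with $Z_n=\eta_n$ to independent observations whose law changes at a fixed time.

For a mask and a MAP, the kernels are invariant under shifts of time and level. They then reduce to the matrix measures
\[
\bs M_n(\D x):=\p[\tau>n,\eta_n\in\D x,J_n],\qquad \bs C_n(\D x)_{\xi\xi'}:=\e_\xi(\chi_{0n};\eta_n\in\D x,J_n=\xi'),
\]
and Theorem \ref{thm:main} takes the following form.

\begin{corollary}\label{cor:conv}
For a convex mask we have $\bs M_0=\bs I\delta_0$ and, for $n\geq1$,
\begin{equation}\label{eq:conv}
\bs M_n+\bs C_n=\bs R_n:=\bs F*\bs M_{n-1}-\sum_{k=1}^{n-1}\bs C_k*\bs M_{n-k},
\end{equation}
where $\bs M_n$ is the restriction of $\bs R_n$ to $[\ell(n),u(n)]$.
\end{corollary}

\subsection{Two consequences}
For i.i.d.\ data, the average run length can be approximated without running the recursion up to times of order $\e\tau$.

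\begin{corollary}\label{cor:iid}
For a convex mask and i.i.d.\ observations, with the convention $1/\infty=0$,
\[
\Big|\frac1{\e\tau}-\sum_{k=1}^nC_k(\R)\Big|\leq\sum_{k>n}\p\big(\eta_k\notin[\ell(k),u(k)]\big),\qquad n\geq1 .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:path}(2), $C_k(\R)=\e\rho_{0k}-\e\rho_{0,k-1}$, so $\sum_{k\leq n}C_k(\R)=\e\rho_{0n}$. By the elementary renewal theorem, these partial sums have Ces\`aro limit $1/\e\tau$. By Theorem \ref{thm:main}, $|C_k(\R)|\leq\p(\eta_k\notin[\ell(k),u(k)])$. If the asserted bound is finite, the series therefore converges absolutely, and its sum must be $1/\e\tau$.
\end{proof}

\begin{remark}
Take \eqref{eq:GLR} with $F_0$-distributed data and $\Theta$ bounded away from zero, possibly two-sided. If $\Theta$ has positive elements, with infimum $\theta_*$, then $u(k)\geq k\kappa(\theta_*)/\theta_*$ and $\kappa(\theta_*)/\theta_*>\mu$. The same reasoning applies to $\ell$. By Chernoff's bound, the error in Corollary \ref{cor:iid} decays geometrically in $n$, uniformly in the thresholds. Relative accuracy $\varepsilon$ thus requires $O(\log(\e\tau/\varepsilon))$ steps.
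\end{remark}

Because $M_n$ records the total sum, we may also condition on it. Let $N$ cases fall independently and uniformly into $n$ periods, with counts $\zeta_1,\ldots,\zeta_n$. Let $d(x,p)$ be the Kullback--Leibler divergence of Bernoulli$(x)$ from Bernoulli$(p)$, and $d_+(x,p):=\inf_{x\leq x'\leq1}d(x',p)$. Kulldorff's scan statistic \cite{Kul} over all time windows is
\[
\max_{0\leq i<j\leq n}N\,d_+\Big(\frac{\eta_j-\eta_i}{N},\frac{j-i}{n}\Big).
\]

\begin{corollary}
The probability that this statistic is at most $A>0$ can be computed exactly with $O(n^2N^2)$ arithmetic operations and $O(nN)$ comparisons of values of $d_+$ with $A/N$.
\end{corollary}

\begin{proof}
The function $d$ is jointly convex, and hence so is $d_+$. Therefore
\[
u(m):=N\max\{x\in[0,1]:d_+(x,m/n)\leq A/N\}
\]
is concave for $1\leq m\leq n$, which is all that \eqref{eq:conv} uses up to time $n$. Take $\ell\equiv-\infty$ and let $F$ be a Poisson law. The probability is $M_n(\{N\})/F^{*n}(\{N\})$. Only the integer parts of $u$ and the atoms at $0,\ldots,N$ are needed, so each of the $O(n^2)$ convolutions costs $O(N^2)$ operations.
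\end{proof}

By comparison, the exponent of $N$ in the operation count of \cite[Thm.\ 2.2]{KTH} grows with the length of the longest window.

\section{Reduction to a single CUSUM chart}\label{sec:Page}

In this section $(S,J)$ is a MAP with increments $X_n$, $S_0=0$ and step distribution $\bs F$. A window $(i,j]$ is alarming if $S_j-S_i>u(j-i)$, where
\begin{equation}\label{eq:L}
u\text{ is concave},\qquad u(1)\geq0,\qquad u(m)=a\ \text{ for all } m\geq m_0.
\end{equation}
Such a function is non-decreasing, and $0\leq u\leq a$. The measures $\bs C_k$ are those of Corollary \ref{cor:conv} for $S$. One-sided GLR procedures fit this setting.

\begin{lemma}\label{lem:linear}
Let $\Theta$ be contained in $(0,\infty)$ or in $(-\infty,0)$, with an element $\theta_1$ of smallest modulus. Suppose that $\Theta$ is finite or that $A_\theta\equiv A$. Then \eqref{eq:GLR} has the above form with $X_n=\theta_1\zeta_n-\kappa(\theta_1)$ and $a=A_{\theta_1}$.
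\end{lemma}

\begin{proof}
Multiplying the inequality for $\theta$ in \eqref{eq:GLR} by $\theta_1/\theta\in(0,1]$ gives
\[
u(m)=\inf_{\theta\in\Theta}\Big[\frac{\theta_1}{\theta}A_\theta+m\,\delta(\theta)\Big],\qquad\delta(\theta):=\frac{\theta_1}{\theta}\kappa(\theta)-\kappa(\theta_1).
\]
Here $\delta(\theta_1)=0$, and $\delta(\theta)>0$ otherwise by strict convexity of $\kappa$. So $u$ is concave and non-negative, and the case of finite $\Theta$ follows. If $\Theta$ is infinite, then $\theta_1$ is interior to the domain of $\kappa$. Put $I:=\theta_1\kappa'(\theta_1)-\kappa(\theta_1)>0$. The tangent bound $\kappa(\theta)\geq\theta\kappa'(\theta_1)-I$ gives $\delta(\theta)\geq(1-\theta_1/\theta)I$. Hence $u(m)=A$ for $m\geq A/I$.
\end{proof}

\begin{theorem}\label{thm:Page}
Assume \eqref{eq:L}, and that $\p_\xi(\tau<\infty)>0$ for all $\xi\in E$. For $|z|\leq1$ define the signed step distribution
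\[
\bs F_z:=z\bs F-\sum_{k=1}^{m_0-1}z^k\bs C_k .
\]
For every column vector $\bs r$ indexed by $E$, Page's equation
\begin{equation}\label{eq:Page}
\bs\varphi(y)=\bs r+\int_{(-\infty,a-y]}\bs F_z(\D x)\,\bs\varphi\big((y+x)^+\big),\qquad0\leq y\leq a,
\end{equation}
has exactly one bounded measurable solution, and
\[
\bs\varphi(0)=\sum_{n\geq0}z^n\,\p[\tau>n,J_n]\,\bs r .
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:between}
\chi_{ij}\neq0\quad\Longrightarrow\quad S_i\leq S_k\leq S_j\ \text{ for } i\leq k\leq j.
\end{equation}
Let $(i,j]$ be minimal. Then $S_j>S_i$ because $u\geq0$. For $i<k<j$,
\[
S_j-S_k\leq u(j-k)\leq u(j-i)<S_j-S_i,
\]
so $S_k>S_i$, and likewise $S_k<S_j$. In a cluster we have $i_{s+1}\in[i_s,j_s]$ and $j_s\in[i_{s+1},j_{s+1}]$. Hence both $S_{i_s}$ and $S_{j_s}$ increase with $s$, and \eqref{eq:between} follows.

Let $Y_0=y\in[0,a]$ and $Y_n=(Y_{n-1}+X_n)^+$. On bounded measurable vector functions on $[0,a]$, with the supremum norm, define
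\begin{align*}
(\mathcal G_n\bs\varphi)(y)_\xi&:=\e_\xi\big(g_{0n}1_{\{Y_1,\ldots,Y_n\leq a\}}\,\bs\varphi(Y_n)_{J_n}\big),\\
(\mathcal K_{\bs\mu}\bs\varphi)(y)&:=\int_{(-\infty,a-y]}\bs\mu(\D x)\,\bs\varphi\big((y+x)^+\big).
\end{align*}
Suppose $\chi_{ij}\neq0$. By \eqref{eq:between}, $Y_k=Y_i+S_k-S_i$ for $i\leq k\leq j$, and all these values are at most $a$ if and only if the last one is. So a cluster acts on $Y$ as a single step of size $S_j-S_i$. Multiply \eqref{eq:path} for the window $(0,n]$ by $1_{\{Y_1,\ldots,Y_n\leq a\}}\bs\varphi(Y_n)_{J_n}$ and take expectations. The Markov property of $(Y,J)$ gives, for $n\geq1$,
\begin{equation}\label{eq:Gn}
\mathcal G_n=\mathcal K_{\bs F}\mathcal G_{n-1}-\sum_{k=1}^n\mathcal K_{\bs C_k}\mathcal G_{n-k}
=\mathcal G_{n-1}\mathcal K_{\bs F}-\sum_{k=1}^n\mathcal G_{n-k}\mathcal K_{\bs C_k}.
\end{equation}
For $k\geq m_0$ the measure $\bs C_k$ is carried by $(a,\infty)$, so $\mathcal K_{\bs C_k}=0$.

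We have $\|\mathcal G_n\|\leq q_n:=\max_\xi\p_\xi(\tau>n)$. The sequence $q_n$ is submultiplicative, since $g_{0,n+n'}\leq g_{0n}g_{n,n+n'}$, and it is eventually less than one. It therefore decays geometrically. Multiplying \eqref{eq:Gn} by $z^n$ and summing shows that $\sum_{n\geq0}z^n\mathcal G_n$ is a two-sided inverse of $\mathrm{Id}-\mathcal K_{\bs F_z}$. So $\sum_nz^n\mathcal G_n\bs r$ is the unique bounded solution of \eqref{eq:Page}.

Finally, if $y=0$ and $g_{0n}=1$, then $Y_k=\max_{i\leq k}(S_k-S_i)\leq a$ for all $k\leq n$. Hence $(\mathcal G_n\bs r)(0)=\p[\tau>n,J_n]\bs r$.
\end{proof}

\section{Series expansion of the scale matrix}\label{sec:scale}

We now take the observations to be the interarrival times of a Markovian arrival process:
\begin{equation}\label{eq:PH}
\bs F(\D x)=\p[\zeta_1\in\D x,J_1]=e^{\bs Tx}\bs B\,1_{\{x>0\}}\D x .
\end{equation}
Here $\bs T$ is a non-singular sub-intensity matrix, $\bs B\geq\bs 0$ and $(\bs T+\bs B)\bs1=\bs0$. Independent PH observations with initial vector $\bs\alpha$ and exit vector $\bs t$ correspond to $\bs B=\bs t\bs\alpha$.

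A window is alarming if $\eta_j-\eta_i<\ell(j-i)$, where
\begin{equation}\label{eq:ell}
\ell:\{0,1,\ldots\}\to[0,\infty)\text{ is convex and }\ell(0)=0.
\end{equation}
For $F_0$ on $(0,\infty)$ and $\Theta\subset(-\infty,0)$, the procedure \eqref{eq:GLR} has this form with
\[
\ell(m)=\max\Big\{0,\ \sup_{\theta\in\Theta}\frac{A_\theta+m\kappa(\theta)}{\theta}\Big\}.
\]
In this section $\bs M_n$ and $\bs C_n$ refer to $\eta$. By an \emph{exponential polynomial} we mean a finite sum of terms $x^pe^{\lambda x}$ with matrix coefficients, where $p\geq0$ is an integer and $\lambda$ is an eigenvalue of $\bs T$. It is regarded as a function on all of $\R$.

\begin{proposition}\label{prop:f}
Assume \eqref{eq:PH} and \eqref{eq:ell}. Then $\bs M_n(\D x)=\bs f_n(x)1_{\{x\geq\ell(n)\}}\D x$ for $n\geq1$, where $\bs f_n$ is an exponential polynomial. We have $\bs f_1(x)=e^{\bs Tx}\bs B$ and, for $n\geq2$,
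\begin{equation}\label{eq:f}
\bs f_n(x)=\int_{\ell(n-1)}^xe^{\bs T(x-y)}\bs B\bs f_{n-1}(y)\D y-\sum_{k=1}^{n-1}\int\bs C_k(\D y)\bs f_{n-k}(x-y).
\end{equation}
\end{proposition}

\begin{proof}
The measure $\bs C_k$ is carried by $[0,\ell(k))$. By \eqref{eq:ell}, $\ell$ is non-decreasing and superadditive. So if $x\geq\ell(n)$ and $y<\ell(k)$, then $x\geq\ell(n-1)$ and $x-y>\ell(n-k)$. By induction, the density of $\bs R_n$ on $[\ell(n),\infty)$ is thus the right side of \eqref{eq:f}, which is an exponential polynomial.
\end{proof}

For a fixed number of phases, and given the eigenvalues of $\bs T$, the coefficients of $\bs f_1,\ldots,\bs f_n$ can be found with $O(n^4)$ operations; see Appendix \ref{app:comp}.

Suppose now that, for some $a,c>0$,
\begin{equation}\label{eq:lin}
\ell(m)=cm-a\qquad\text{for all } m\geq m_0.
\end{equation}
Under the hypotheses of Lemma \ref{lem:linear} this holds with $c=\kappa(\theta_1)/\theta_1$, $a=A_{\theta_1}/|\theta_1|$ and $m_0$ large enough. Define a matrix measure on $[0,a]$ by
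\begin{equation}\label{eq:Lambda}
\bs\Lambda(\D x):=\bs I\delta_0(\D x)-\sum_{n=1}^{m_0-1}\bs f_n(cn-x)\,1_{\{cn-x<\ell(n)\}}\D x .
\end{equation}
Each $\bs f_n$ is evaluated here only \emph{outside} the support of $\bs M_n$. Let $\bs D(x):=e^{-\bs Tx}$ for $x\geq0$, and put
\[
\bs U:=\bs\Lambda*\bs D,\qquad\bs V:=\bs D*(\bs B\bs\Lambda),\qquad\bs W(x):=\bs D(x)-(\bs D*\bs B\bs U)(x-c).
\]
These functions vanish for negative arguments. The first two are defined up to $a$, and $\bs W$ up to $a+c$. All three are finite sums of elementary integrals. The left derivative of $\bs W$ at $a+c$ is
\begin{equation}\label{eq:Wprime}
\bs W'(a+c)=-\bs T\bs W(a+c)-\bs B\bs U(a).
\end{equation}

\begin{theorem}\label{thm:W}
Assume \eqref{eq:PH}, \eqref{eq:ell} and \eqref{eq:lin}. Then $\bs W'(a+c)$ is invertible, and
\[
\sum_{n\geq0}\p[\tau>n,J_n]=\bs\Lambda([0,a])+\bs U(a)\,\bs W'(a+c)^{-1}\,\bs V(a).
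\]
\end{theorem}

\begin{proof}
Put $S_n=cn-\eta_n$ and $u(m)=cm-\ell(m)$. The function $u$ is concave, vanishes at $0$ and is eventually equal to $a$, so \eqref{eq:L} holds. From each phase, $\zeta_1$ has an analytic density on $(0,\infty)$, so it is arbitrarily small with positive probability. As $\ell(m)>0$ for large $m$, we get $\p_\xi(\tau<\infty)>0$. Theorem \ref{thm:Page} therefore applies to $S$. Its step distribution is
\[
\tilde{\bs F}(\D x)=e^{\bs T(c-x)}\bs B\,\D x+\bs N(\D x),\qquad\bs N(\D x):=-e^{\bs T(c-x)}\bs B\,1_{\{x>c\}}\D x.
\]
Its cluster measures $\tilde{\bs C}_k$ are the images of $\bs C_k$ under $x\mapsto ck-x$. Let $\tilde{\bs C}:=\sum_{k<m_0}\tilde{\bs C}_k$.

\emph{Step 1: continuation.} We claim that, as measures on $[0,a]$,
\begin{equation}\label{eq:inverse}
(\bs I\delta_0-\bs N+\tilde{\bs C})*\bs\Lambda=\bs\Lambda*(\bs I\delta_0-\bs N+\tilde{\bs C})=\bs I\delta_0 .
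\end{equation}
Taking expectations in \eqref{eq:path} gives, for $n\geq1$,
\begin{equation}\label{eq:both}
\bs M_n=\bs F*\bs M_{n-1}-\sum_{k=1}^n\bs C_k*\bs M_{n-k}=\bs M_{n-1}*\bs F-\sum_{k=1}^n\bs M_{n-k}*\bs C_k .
\end{equation}
Let $\bs f$ be an exponential polynomial and $b\in\R$. The integrals
\[
\int_b^\infty e^{-sx}\bs f(x)\D x\qquad\text{and}\qquad-\int_{-\infty}^be^{-sx}\bs f(x)\D x
\]
converge in a right and a left half-plane respectively, and they are given by the same meromorphic function of $s$. The transforms of the $\bs C_k$ are entire. Take Laplace transforms in \eqref{eq:both}, continue them to a left half-plane, and invert. It follows that \eqref{eq:both} remains true if $\bs M_0$ and the $\bs C_k$ are kept, while $\bs F$ and $\bs M_n$, $n\geq1$, are replaced by
\[
-e^{\bs Tx}\bs B\,1_{\{x<0\}}\D x\qquad\text{and}\qquad-\bs f_n(x)1_{\{x<\ell(n)\}}\D x .
\]
Now map each measure of index $n$ by $x\mapsto cn-x$, giving $\bs F$ the index $1$. This respects the convolutions in \eqref{eq:both}. The two new measures become $\bs N$ and $-\bs f_n(cn-x)1_{\{x>u(n)\}}\D x$, and $\tilde{\bs C}_n$ is carried by $(u(n),\infty)$. All the measures now live on $[0,\infty)$, and the last two vanish on $[0,a]$ when $n\geq m_0$. Restricting to $[0,a]$ and summing over $n$ gives \eqref{eq:inverse}.

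\emph{Step 2: solution of Page's equation.} Given a bounded measurable $\bs\varphi$ on $[0,a]$, put $\bs\Phi(w):=\bs\varphi((a-w)^+)$ for $w\geq0$ and $\bs\Phi(w):=\bs0$ for $w<0$. For $z=1$, equation \eqref{eq:Page} says that $\bs\Phi=\bs r+(\tilde{\bs F}-\tilde{\bs C})*\bs\Phi$ on $[0,a]$. On this interval $\tilde{\bs F}*\bs\Phi=\bs N*\bs\Phi+\bs D\bs v$, where
\begin{equation}\label{eq:v}
\bs v=\int_0^\infty e^{\bs T(c+t)}\bs B\bs\Phi(t)\D t .
\end{equation}
By \eqref{eq:inverse}, Page's equation is thus equivalent to the existence of a vector $\bs v$ satisfying both \eqref{eq:v} and
\begin{equation}\label{eq:Phi}
\bs\Phi(w)=\bs\Lambda([0,w])\bs r+\bs U(w)\bs v,\qquad0\leq w\leq a.
\end{equation}
The function $\bs\Phi$ is constant on $[a,\infty)$. Multiplying \eqref{eq:v} by the invertible matrix $\bs T\bs D(a+c)$ therefore turns it into
\[
\bs T\bs D(a+c)\bs v=\bs T(\bs D*\bs B\bs\Phi)(a)-\bs B\bs\Phi(a).
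\]
After substitution of \eqref{eq:Phi} this reads
\[
\big(\bs T\bs W(a+c)+\bs B\bs U(a)\big)\bs v=\Big(\bs T\int_0^a\bs V(x)\D x-\bs B\bs\Lambda([0,a])\Big)\bs r=-\bs V(a)\bs r,
\]
where the last equality uses $\bs D(x)=\bs I-\bs T\int_0^x\bs D(y)\D y$. By \eqref{eq:Wprime}, given \eqref{eq:Phi}, condition \eqref{eq:v} is equivalent to
\begin{equation}\label{eq:system}
\bs W'(a+c)\bs v=\bs V(a)\bs r.
\end{equation}

If $\bs W'(a+c)\bs v=\bs0$, then $\bs\Phi=\bs U\bs v$ yields a solution of \eqref{eq:Page} with $\bs r=\bs0$. By uniqueness it vanishes, and $\bs U(0)=\bs I$ gives $\bs v=\bs0$. So $\bs W'(a+c)$ is invertible. The formula now follows from \eqref{eq:Phi}, \eqref{eq:system} and $\bs\varphi(0)=\bs\Phi(a)$.
\end{proof}

\begin{remark}
For a single chart, $\ell(m)=(cm-a)^+$ and $\tilde{\bs C}$ vanishes on $[0,a]$. Then \eqref{eq:inverse} gives $\bs\Lambda=\sum_{k\geq0}\bs N^{*k}$. Consequently $\bs U=\bs W$ on $[0,a]$, and
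\[
\bs W(x)=\sum_{0\leq k\leq x/c}(-1)^k\big((\bs D\bs B)^{*k}*\bs D\big)(x-ck).
\]
This is the series for the scale matrix with unit drift and jumps of size $c$ in \cite[Sec.\ 4]{IY}.
\end{remark}

\section{Extension to the case with a change point}\label{sec:change}

Let $E=E_0\cup E_1$ be a partition with $E_1$ closed for $J$. The change point is $\nu:=\inf\{n\geq0:J_n\in E_1\}$, and $\bs\alpha$ is the law of $J_0$. Thus $\nu$ has a possibly defective discrete PH distribution, and the data follow hidden Markov models before and after it. With \eqref{eq:PH}, this includes the model of \cite[Sec.\ 5]{IY}. As is done there, we duplicate the post-change phases and use the copies only at the time of entry. We may therefore assume that there is $E'\subset E_1$ such that $J_n\in E'$ if and only if $n=\nu$. Write $\bs1_H$ for the indicator vector of $H\subset E$.

\begin{corollary}\label{cor:perf}
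Consider the procedure \eqref{eq:GLR} under the hypotheses of Lemma \ref{lem:linear}, and assume that $\p_\xi(\tau<\infty)>0$ for all $\xi\in E$. The average run length, average detection delay and false alarm probability are
\[
\e\tau=\bs\alpha\bs G\bs1,\qquad\e(\tau-\nu)^+=\bs\alpha\bs G\bs1_{E_1},\qquad\p(\tau\leq\nu)=1-\bs\alpha\bs G\bs1_{E'},
\]
where $\bs G\bs r$ is the value at $0$ of the solution of \eqref{eq:Page} with $z=1$. If moreover \eqref{eq:PH} holds, $F_0$ is carried by $(0,\infty)$ and $\Theta\subset(-\infty,0)$, then
\[
\bs G=\bs\Lambda([0,a])+\bs U(a)\bs W'(a+c)^{-1}\bs V(a).
\]
\end{corollary}

\begin{proof}
The variables $\tau$, $(\tau-\nu)^+$ and $1_{\{\tau>\nu\}}$ count the times $0\leq n<\tau$ at which $J_n$ lies in $E$, $E_1$ and $E'$, respectively. Apply Theorems \ref{thm:Page} and \ref{thm:W}.
\end{proof}

For the other procedures of Section \ref{sec:prelim}, the same counting expresses the three quantities through the series $\sum_n\bs\alpha\,\p[\tau>n,J_n]\bs1_H$, whose terms are given by Theorem \ref{thm:main}.

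\section{Examples}\label{sec:ex}

In both examples the observations are i.i.d.\ exponential with rate $\lambda$, so that $\bs T=-\lambda$ and $\bs B=\lambda$.

\subsection{Example 1: A parabolic mask}
Let $\ell(m)=m(m-1)/2$. From \eqref{eq:conv} we find $C_1=0$ and
\begin{align*}
C_2(\D x)&=\lambda^2e^{-\lambda x}\,x\,1_{\{0<x<1\}}\D x,\\
C_3(\D x)&=\lambda^3e^{-\lambda x}\Big(-\tfrac{x^2}{2}\,1_{\{0<x<1\}}+\big(\tfrac{x^2}{2}-1\big)1_{\{1\leq x<3\}}\Big)\D x .
\end{align*}
So the cluster measures do take both signs. Proposition \ref{prop:f} gives $f_n(x)=\lambda^ne^{-\lambda x}p_n(x)$, where $p_1=1$, $p_2=x$ and
\[
p_3=\frac{x^2}2-1,\qquad p_4=\frac{x^3}6-\frac{3x}2-\frac{10}3,\qquad p_5=\frac{x^4}{24}-x^2-\frac{31x}6-\frac{155}8 .
\]
The surviving sequences $(\zeta_1,\ldots,\zeta_n)$ with $\eta_n=\ell(n)$ form a translate of Loday's associahedron, which provides an independent check. The values $(n-1)!\,p_n(\ell(n))=1,1,7,142,5895$ agree with its normalized volumes in \cite{Pos}.

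\subsection{Example 2: Two charts}
Let $\ell(m)=\max\{0,m-1,3m-6\}$, which describes two CUSUM charts run in parallel. Here $c=3$, $a=6$ and $m_0=3$, so
\[
\Lambda(\D x)=\delta_0(\D x)-\lambda e^{\lambda(x-3)}1_{\{x>3\}}\D x-\lambda^2(6-x)e^{\lambda(x-6)}1_{\{x>5\}}\D x .
\]
Theorem \ref{thm:W} yields
\[
\e\tau=1-e^{3\lambda}+(1+\lambda)e^{-\lambda}
+\frac{\big(e^{6\lambda}-3\lambda e^{3\lambda}-\frac12\lambda^2\big)^2}
{e^{9\lambda}-(1+6\lambda)e^{6\lambda}+\big(3\lambda+\frac92\lambda^2\big)e^{3\lambda}+\frac12\lambda^2+\frac13\lambda^3}.
\]
For large $\lambda$, expanding the fraction in powers of $e^{-3\lambda}$ gives
\[
\e\tau=2+(1+\lambda)e^{-\lambda}+\big(1+3\lambda+\tfrac72\lambda^2\big)e^{-3\lambda}
+\big(1+6\lambda+\tfrac{33}2\lambda^2+\tfrac{71}3\lambda^3\big)e^{-6\lambda}+\cdots.
\]
The masks of the two examples agree for $m\leq4$. The last two displayed terms are indeed $\p(\tau>3)$ and $\p(\tau>4)$ as computed from $p_3$ and $p_4$, although only $p_1$ and $p_2$ entered $\Lambda$.

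\appendix

\section{Computation of the exponential polynomials}\label{app:comp}

Assume \eqref{eq:PH} and \eqref{eq:ell}. The densities of the $\bs C_k$ can have many breakpoints, but they need not be computed. Write $\hat{\bs\mu}(s)=\int e^{-sx}\bs\mu(\D x)$, so that
\[
\hat{\bs R}_k=(s\bs I-\bs T)^{-1}\bs B\hat{\bs M}_{k-1}-\sum_{j=1}^{k-1}\hat{\bs C}_j\hat{\bs M}_{k-j}.
\]
By Proposition \ref{prop:f}, $e^{s\ell(k)}\hat{\bs M}_k(s)$ is a strictly proper rational function for $k\geq1$. The function $\hat{\bs C}_k$ is entire. Hence, as in a Wiener--Hopf splitting,
\begin{equation}\label{eq:PP}
\hat{\bs M}_k(s)=e^{-s\ell(k)}\,\mathrm{PP}\big[e^{s\ell(k)}\hat{\bs R}_k(s)\big],\qquad\hat{\bs C}_k=\hat{\bs R}_k-\hat{\bs M}_k,
\end{equation}
where $\mathrm{PP}$ denotes the sum of the principal parts at the eigenvalues of $\bs T$.

Let $d=|E|$. By induction, the poles of $\hat{\bs M}_k$ have order at most $kd$. To reach index $n$, keep at each eigenvalue the Laurent coefficients of $\hat{\bs M}_k$ and $\hat{\bs C}_k$ of degree less than $(n-k)d$. The bound on the pole orders shows that these data for $j<k$ determine $\hat{\bs R}_k$ in all degrees less than $(n-k)d$. In particular they determine its principal parts. Then \eqref{eq:PP} gives $\hat{\bs M}_k$ exactly, and $\hat{\bs C}_k$ to the required degree. For fixed $d$ there are $O(n^2)$ products of series of length $O(n)$. The total cost is $O(n^4)$ arithmetic operations and $O(n)$ evaluations of the exponential function.

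\section{Proof of Proposition \ref{prop:cross}(3)}\label{app:full}

Fix $i<i'<j<j'$ as in the crossing condition. Since $(i,j]$ is alarming, $i\geq1$. Replacing $\zeta$ by $-\zeta$ and $h(x)$ by $h(-x)$ reverses all signs, so we may assume $\sigma(i,j)=1$. Only the convexity of $h$ will be used.

\emph{Smoothing.} The six windows with endpoints in $\{i,i',j,j'\}$ involve the values of $h$ at finitely many points. Increase $A$ slightly, so that their signs are unchanged and none of the six values of $L$ equals $A$. Replace $h$ by its piecewise linear interpolation at those points, extended linearly to $\R$. Then mollify it and add $\varepsilon x^2$. If the perturbation is small, the six signs are again unchanged. We may therefore assume that $h$ is smooth on $\R$ with $\inf h''>0$.

\emph{The alarm boundary.} Let $H(t,s):=t\,h(s/t)$ for $t>0$. This function is subadditive, and it is additive along rays from the origin. For $P=(t,s)$ and $Q=(n,y)$ with real $0<t<n$, put
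\[
\mathcal L(P,Q):=H(P)+H(Q-P)-H(Q),\qquad x_0:=\frac st,\quad x_1:=\frac{y-s}{n-t},\quad\bar x:=\frac yn .
\]
With $P_k:=(k,\eta_k)$ we have $L(k,n)=\mathcal L(P_k,P_n)$. For fixed $Q$,
\begin{equation}\label{eq:dP}
\partial_s\mathcal L=-\int_{x_0}^{x_1}h''(x)\D x,\qquad\partial_t\mathcal L=\int_{x_0}^{x_1}x\,h''(x)\D x .
\end{equation}
For fixed $P$, regard $\mathcal L$ as a function of $(n,x_1)$. When $x_1>x_0$,
\begin{equation}\label{eq:dQ}
\partial_{x_1}\mathcal L=(n-t)\big(h'(x_1)-h'(\bar x)\big)>0,\qquad
\partial_n\mathcal L=h(x_1)-h(\bar x)-h'(\bar x)(x_1-\bar x)>0 .
\end{equation}

For fixed $Q$ and $t$, the map $s\mapsto\mathcal L$ is strictly convex, with minimum $0$ at $s=t\bar x$. So there is a unique $b_Q(t)<t\bar x$ at which it equals $A$, and
\[
\sigma(k,n)=1\quad\Longleftrightarrow\quad\eta_k<b_{P_n}(k).
\]
By \eqref{eq:dP} and the implicit function theorem, $b_Q$ is smooth on $(0,n)$, and
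\begin{equation}\label{eq:slope}
b_Q'(t)=\frac{\int_{x_0}^{x_1}x\,h''(x)\D x}{\int_{x_0}^{x_1}h''(x)\D x},
\end{equation}
where $x_0<x_1$ are evaluated at $P=(t,b_Q(t))$. For fixed $x_0$ this weighted mean is strictly increasing in $x_1$.

\emph{Proof of (X1).} Let $\Delta:=b_{P_j}-b_{P_{j'}}$ on $(0,j)$. At a zero of $\Delta$ the two curves pass through the same point $P$, and $\mathcal L(P,P_j)=\mathcal L(P,P_{j'})=A$. Since $j<j'$, \eqref{eq:dQ} shows that $x_1$ is larger for $P_j$ than for $P_{j'}$. By \eqref{eq:slope}, $\Delta'>0$ at every zero of $\Delta$. Hence $\Delta(i)\geq0$ would imply $\Delta(i')>0$.

Now let $\sigma(i',j')=1$ and $\sigma(i',j)=0$. Then $b_{P_j}(i')\leq\eta_{i'}<b_{P_{j'}}(i')$, so $\Delta(i')<0$. Therefore $\Delta(i)<0$, and $\eta_i<b_{P_j}(i)<b_{P_{j'}}(i)$. This means $\sigma(i,j')=1$.

\emph{Proof of (X2).} Let $\sigma(i',j')=-1$. Suppose first that $\eta_j/j\leq\eta_{i'}/i'$. Move $P_j$ vertically upwards to $P^*:=(j/i')P_{i'}$. Since $\sigma(i,j)=1$, this does not decrease $\mathcal L(P_i,\cdot)$, by \eqref{eq:dQ}. We have
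\[
H(P^*)=H(P_{i'})+H(P^*-P_{i'}),\qquad H(P^*-P_i)\leq H(P_{i'}-P_i)+H(P^*-P_{i'}).
\]
Thus $A<\mathcal L(P_i,P^*)\leq\mathcal L(P_i,P_{i'})$, and $(i,i']$ is alarming.

Suppose next that $\eta_j/j>\eta_{i'}/i'$. Move $P_{i'}$ vertically upwards to $P^*:=(i'/j)P_j$. Since $\sigma(i',j')=-1$, we have $x_0>x_1$ throughout, and $\mathcal L(\cdot,P_{j'})$ increases by \eqref{eq:dP}. We have
\[
H(P^*)+H(P_j-P^*)=H(P_j),\qquad H(P_{j'}-P^*)\leq H(P_j-P^*)+H(P_{j'}-P_j).
\]
Thus $A<\mathcal L(P^*,P_{j'})\leq\mathcal L(P_j,P_{j'})$, and $(j,j']$ is alarming. \qed

\end{document}
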